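# Uniqueness and Stability of the Distances that Characterize Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A positional scoring rule with strictly decreasing weights minimizes the sum of positional Spearman distances to the input rankings [Viappiani, 2015]. We prove a converse that covers all weights and tolerates errors. If a scoring rule is always within ε of optimal for a symmetric distance, then that distance is uniformly within O(ρ²ε) of an affine transform of positional Spearman. Here ρ is the range of the weights divided by their mean absolute deviation. For Borda count ρ < 4, so the bound does not depend on the number of items.

We also determine all the asymmetric distances that characterize a scoring rule, for full and for incomplete rankings. Finally, we sharpen the known impossibility of characterizing Borda count by a metric: over all metrics on rankings, its best approximation ratio tends to exactly 3. The same limit holds for all scoring rules with slowly varying gaps between weights.

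## 1 Introduction

A collection of rankings is often summarized by a few representative ones. This requires a way of aggregating rankings and a way of measuring how well a ranking is represented. Scoring rules are a convenient choice for the first task, since they only add and sort. The distance used for the second task should then be one that the rule minimizes.

Viappiani [2015] gave such a distance, positional Spearman, for every scoring rule with strictly decreasing weights. He also gave asymmetric distances for plurality, veto and top-k, and showed that no metric characterizes Borda count. These results leave open which other distances work, and whether much more becomes possible if the rule need only be nearly optimal.

Our main result (Proposition 2) says that, among symmetric distances, positional Spearman is the only choice, even approximately. We assume no algebraic form for the distance and no invariance under renaming items. We then describe all the asymmetric solutions (Proposition 4). Lastly, we prove an asymptotically tight lower bound on the approximation ratio that applies to every metric (Proposition 6).

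## 2 Distance-based Clustering

There are n ≥ 3 items. A ranking $\pi\in S_n$ places item $i$ in position $\pi(i)$. A *prefix* of π is a set of items occupying its first positions.

A *population* μ is a probability distribution on $S_n$, and $U$ denotes the uniform one. A *profile* is a population with rational probabilities, that is, the empirical distribution of finitely many rankings. We identify a ranking with the population concentrated on it.

A *distance* is any function $d:S_n\times S_n\to\mathbb R$. It extends to populations by
$$d(\mu,\nu)=\sum_{\pi,\sigma}\mu(\pi)\nu(\sigma)d(\pi,\sigma).$$
It is a *premetric* if $d\ge0$ and $d(\sigma,\sigma)=0$ for all σ.

A clustering partitions the input rankings and gives each part a centroid in $S_n$. Its cost is the average of $d(\text{centroid of }\sigma,\sigma)$ over the inputs σ. The usual algorithm alternates an *assignment* step, which sends each ranking to a nearest centroid, with an *update* step, which aggregates each cluster. A scoring rule is appropriate for the update step when it minimizes, or nearly minimizes, $d(\cdot,\mu)$ for every profile μ.

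## 3 Distances and Aggregation

### 3.1 Aggregation with Scoring Rules

Fix weights $w(1)\ge\dots\ge w(n)$, not all equal, with gaps $\delta_r=w(r)-w(r+1)$. Adding a constant does not affect the rule, so we assume $\sum_r w(r)=0$.

The score vector of σ is $x_\sigma=(w(\sigma(i)))_i$. It lies in $H=\{z\in\mathbb R^n:\sum_i z_i=0\}$. The *mean* of μ is $x_\mu=\sum_\sigma\mu(\sigma)x_\sigma$. A ranking π *sorts* $z$ if $\pi(i)<\pi(j)$ implies $z_i\ge z_j$. The scoring rule returns the set $g_w(\mu)$ of rankings that sort $x_\mu$.

Let $\operatorname{mad}(w)$ be the mean absolute deviation of the weights from their average, and put
$$\rho=\frac{w(1)-w(n)}{\operatorname{mad}(w)}\ \ge 1 .$$
Borda count has ρ < 4. More generally, ρ stays bounded as n grows when the weights are the values $\varphi(r/n)$ of a fixed continuous, non-increasing, non-constant φ on [0,1].

For a set $S$ of items, let $p_S=\mathbf 1_S-\frac{|S|}{n}\mathbf 1$, so that $p_{S^c}=-p_S$. Define
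$$Z=\{z\in H:\max z-\min z\le1\}.$$
Every $z\in Z$ is a convex combination of the vectors $p_S$, because $z=\int_0^1p_{\{i:\,z_i-\min z>t\}}\,dt$.

**Observation 1.** *Let $|S|=k$ with $0<k<n$. The uniform population on the rankings with prefix $S$ has mean $\theta_kp_S$, where*
$$\frac{\operatorname{mad}(w)}2\le\theta_k\le\frac{\operatorname{mad}(w)}2\cdot\frac{n^2}{k(n-k)} .$$
*Consequently every vector of $\frac{\operatorname{mad}(w)}2Z$ is the mean of a population. This also holds for two items.*

**Proof:** The sequence $F(k)=\sum_{r\le k}w(r)$ is concave, vanishes at 0 and n, and has maximum $F^*=n\operatorname{mad}(w)/2$. Hence $F^*k(n-k)/n^2\le F(k)\le F^*$. Direct averaging gives $\theta_k=nF(k)/(k(n-k))$. The consequence follows by mixing these populations with $U$, whose mean is zero. ■

**Observation 2.** *If $\pi\in g_w(\mu)$, then μ is a limit of profiles on which π is the only output.*

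**Proof:** By Observation 1, some population has a mean that decreases strictly along π. Mix a small amount of it into μ, and take a sufficiently close rational approximation. ■

### 3.2 Distance Measures for Rankings

The *positional Spearman* distance is
$$d_{PS}(\pi,\sigma)=\|x_\pi-x_\sigma\|_2^2=2\sum_rw(r)^2-2\langle x_\pi,x_\sigma\rangle. \tag{1}$$

**Definition 1.** A distance $d$ *characterizes* $g_w$ if $\arg\min_\pi d(\pi,\mu)=g_w(\mu)$ for every profile μ. It has *regret at most ε* if
$$d(\pi,\mu)\le d(\pi',\mu)+\varepsilon$$
for every profile μ, every $\pi\in g_w(\mu)$ and every π′. A premetric has *ratio at most α* if $d(\pi,\mu)\le\alpha\, d(\pi',\mu)$ for all such μ, π and π′.

By Observation 2, either inequality extends from the profiles without ties to all populations and all their outputs. We use this extension freely. In particular, regret and ratio are unaffected by any choice of tie-breaking.

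By (1) and the rearrangement inequality, $d_{PS}$ has regret zero for every $w$.

## 4 Connection between Scoring Rules and Distance Minimization

We start from the following result.

**Proposition 1.** [Viappiani, 2015] *If $w$ is strictly decreasing, then $d_{PS}$ characterizes $g_w$.*

The next proposition is a quantitative converse, in which repeated weights are allowed.

**Proposition 2.** *There is an absolute constant $C$ with the following property. For every n ≥ 3, every $w$, and every symmetric distance $d$ with regret at most ε, there are $a\ge0$ and $b\in\mathbb R$ such that*
$$|d(\pi,\sigma)-a\,d_{PS}(\pi,\sigma)-b|\le C\rho^2\varepsilon\qquad\text{for all }\pi,\sigma\in S_n .$$

**Proof:** Rescale $w$ so that $\operatorname{mad}(w)=2$. Then $w(1)-w(n)=2\rho$. By Observation 1, for each $z\in Z$ we can fix a population $\nu_z$ with mean $z$. We write $X\approx Y$ when $|X-Y|$ is at most an absolute constant times ε.

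Put $K=d(U,U)-d$, which is symmetric. The regret bound, used in both directions, gives
$$|K(\mu,\nu)-K(\mu',\nu)|\le\varepsilon \tag{2}$$
whenever all rankings in the supports of μ and μ′ sort $x_\nu$.

*Step 1: K is nearly linear in the means.* Suppose $x_\nu=0$, so that every ranking sorts $x_\nu$. By (2), $K(\mu,\nu)$ is within ε of $K(U,\nu)=K(\nu,U)$, which is within ε of $K(U,U)=0$. Thus
$$|K(\mu,\nu)|\le2\varepsilon\quad\text{for all }\mu,\text{ whenever }x_\nu=0. \tag{3}$$

Fix μ, and consider the linear program that maximizes $K(\mu,\nu)$ over populations ν with mean zero. Its value is at most 2ε. By duality there is a vector $h$ with
$$K(\mu,\sigma)\le\langle h,x_\sigma\rangle+2\varepsilon\quad\text{for all }\sigma .$$
Now let $x_\nu=z\in Z$. Applying (3) to $(\nu+\nu_{-z})/2$ gives
$$K(\mu,\nu)\ge-4\varepsilon-K(\mu,\nu_{-z})\ge\langle h,z\rangle-6\varepsilon .$$
Hence $|K(\mu,\nu)-\langle h,x_\nu\rangle|\le6\varepsilon$ whenever $x_\nu\in Z$.

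Define the symmetric function $B(y,z)=K(\nu_y,\nu_z)$ on $Z\times Z$. The last estimate, applied in each argument, has two consequences.

- **(a)** $K(\mu,\nu)\approx B(x_\mu,x_\nu)$ whenever both means lie in $Z$.
- **(b)** If $z=\sum_jc_jz_j$ with $y,z,z_j\in Z$ and $\sum_j|c_j|\le128$, then $B(y,z)\approx\sum_jc_jB(y,z_j)$. The same holds in the first argument.

The error in (b) is at most $6\varepsilon(1+\sum_j|c_j|)$, whatever the number of terms.

*Step 2: disjoint sets of items hardly interact.* Let $q=\lfloor n/3\rfloor$, so that $3q\le n\le5q$. We claim that
$$B(y,p_S)\approx0\quad\text{if }|S|\ge q\text{ and }y\in Z\text{ vanishes on }S. \tag{4}$$
The vector $p_S$ is $|S|/q\le5$ times the average of $p_{S'}$ over the $q$-subsets $S'\subseteq S$. By (b), we may therefore assume $|S|=q$.

Consider the intervals of positions $I_1=[1,n-q]$ and $I_2=[q+1,n]$. Let $b_j$ be the average of $w$ on $I_j$, and let $V_j=\sum_{r\in I_j}|w(r)-b_j|$. The intervals share at least $q$ positions, so $q|b_1-b_2|\le V_1+V_2$. Therefore
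$$\sum_{r=1}^n|w(r)-b_1|\le V_1+V_2+q|b_1-b_2|\le2(V_1+V_2).$$
Since the weights sum to zero, $n|b_1|$ obeys the same bound. It follows that $2n=\sum_r|w(r)|\le4(V_1+V_2)$. So for some $j$, the weights on $I_j$ have mean absolute deviation at least 1/4.

Consider the rankings that place $S^c$ in the positions $I_j$. They all sort a vector $z_0$, equal to $-p_S$ if $j=1$ and to $p_S$ if $j=2$. By Observation 1, the uniform population $\mu_0$ on these rankings has mean $\theta z_0$, with
$$0\le\theta\le\frac{n^2}{q(n-q)}\le\frac{15}2 .$$
Next apply Observation 1 to the items of $S^c$ and the weights on $I_j$, keeping the order of $S$ uniformly random. This gives a population $\mu_1$, supported on the same set of rankings, with mean $\theta z_0+y/8$.

The populations $\mu_i'=\frac18\mu_i+\frac78U$ have means in $Z$, and
$$y=64x_{\mu_1'}-64x_{\mu_0'} .$$
Inequality (2) for $\mu_0$ and $\mu_1$ gives $|K(\mu_1',\nu_{z_0})-K(\mu_0',\nu_{z_0})|\le\varepsilon/8$. By (a) and (b), $B(y,z_0)\approx0$. Since $z_0=\pm p_S$, this proves (4).

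*Step 3: B is nearly a multiple of the inner product.* Call $S$ *balanced* if $q\le|S|\le n-q$. For such an $S$ and any $y\in Z$, write
$$y=y_1+y_2+tp_S .$$
Here $y_1$ is $y$ minus its average over $S$, restricted to $S$ and extended by zero. The vector $y_2$ is defined likewise on $S^c$, and $t$ is the difference of the two averages. Then $y_1,y_2\in Z$, $|t|\le1$, and $t=\langle y,p_S\rangle/\|p_S\|^2$. Using (b), and (4) for both $S$ and $S^c$, we obtain
$$B(y,p_S)\approx a_S\langle y,p_S\rangle,\qquad\text{where } a_S=\frac{B(p_S,p_S)}{\|p_S\|^2}. \tag{5}$$

If $S\subseteq T$ are balanced, then $\langle p_S,p_T\rangle=|S|(n-|T|)/n\ge n/25$. Applying (5) to both sides of $B(p_T,p_S)=B(p_S,p_T)$ gives $na_S\approx na_T$.

The union of any two $q$-sets is balanced. Hence there is one number $a_0$ with $na_S\approx na_0$ for all $q$-sets $S$. As $|\langle y,p_S\rangle|\le n$, we get
$$B(y,p_S)\approx a_0\langle y,p_S\rangle$$
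for all $q$-sets. By (b), this extends to larger sets by the averaging used in Step 2, and then to smaller sets by complementation. Taking convex combinations yields
$$B(y,z)\approx a_0\langle y,z\rangle\qquad\text{for all }y,z\in Z. \tag{6}$$

*Step 4: return to single rankings.* Let $\lambda=1/(2\rho)$. The populations $\lambda\pi+(1-\lambda)U$ and $\lambda\sigma+(1-\lambda)U$ have means in $Z$. By (3), (a) and (6),
$$\lambda^2K(\pi,\sigma)\approx\lambda^2a_0\langle x_\pi,x_\sigma\rangle .$$
Together with (1), this gives $|d-a\,d_{PS}-b|\le\eta$ for $a=a_0/2$, some $b$, and $\eta=O(\rho^2\varepsilon)$.

Finally, $\sigma\in g_w(\sigma)$, so $d(\sigma,\sigma)\le d(\pi,\sigma)+\varepsilon$. If $a<0$, this forces $|a|\,d_{PS}\le2\eta+\varepsilon$ everywhere. We can then replace $a$ by zero at the price of a larger constant. ■

Some dependence on the weights is unavoidable.

**Observation 3.** *For top-k with $k\le n/2$, the factor $C\rho^2$ cannot be replaced by a number smaller than ρ/2.*

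**Proof:** Use weights 1 and 0, for which $\rho=n^2/(2k(n-k))\le n/k$. Obtain $d$ from $d_{PS}$ by adding 1, symmetrically, at a single pair of mutually reversed rankings.

If $\pi\in g_w(\mu)$, the last item of π has average score at most $k/n$. So the reverse of π has probability at most $k/n$ under μ, and $d$ has regret at most $\varepsilon=k/n$. Any other reversed pair has the same value of $d_{PS}$, but its value of $d$ differs by 1. Every affine transform of $d_{PS}$ therefore errs somewhere by at least $1/2\ge\rho\varepsilon/2$. ■

At ε = 0, Proposition 2 turns Proposition 1 into an equivalence. Both its hypothesis and its choice of distance are forced.

**Proposition 3.** *A symmetric distance $d$ characterizes $g_w$ if and only if $w$ is strictly decreasing and $d=a\,d_{PS}+b$ with $a>0$.*

**Proof:** Sufficiency is Proposition 1. For necessity, Proposition 2 gives $d=a\,d_{PS}+b$ with $a\ge0$. If $a=0$, or if two weights are equal, then $d(\cdot,\mu)$ never has a unique minimizer. But some profiles have a unique output, by Observation 2. ■

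Rules with a repeated weight thus require asymmetric distances, which we now describe. For a set function $f$ with $f(\emptyset)=0$, define
$$h^f_\pi(i)=f(\{j:\pi(j)\le\pi(i)\})-f(\{j:\pi(j)<\pi(i)\}).$$
Call $f$ *strictly submodular* if, for all $S$ and all distinct $i,j\notin S$,
$$\Delta_f(S;i,j):=f(S\cup\{i\})+f(S\cup\{j\})-f(S)-f(S\cup\{i,j\})>0 .$$
The sufficiency part of the next statement is essentially the aggregation property of Lovász–Bregman divergences [Iyer and Bilmes, 2013]. The point here is that there are no other examples.

**Proposition 4.** *A distance $d$ characterizes $g_w$ if and only if*
$$d(\pi,\sigma)=c(\sigma)-\langle h^f_\pi,x_\sigma\rangle \tag{7}$$
*for some function $c$ and some strictly submodular $f$.*

**Proof:** Suppose π lists a prefix $S$, then $i$, then $j$, and let π′ exchange $i$ and $j$. For any $f$ we have $h^f_\pi-h^f_{\pi'}=\Delta_f(S;i,j)(e_i-e_j)$. So (7) implies
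$$d(\pi',\mu)-d(\pi,\mu)=\Delta_f(S;i,j)\,\big(x_\mu(i)-x_\mu(j)\big). \tag{8}$$

Let $f$ be strictly submodular. By (8), a ranking that does not sort $x_\mu$ is improved by some adjacent exchange. The rankings that sort $x_\mu$ are connected by adjacent exchanges of tied items, so they have equal cost. This proves sufficiency.

Conversely, let $d$ characterize $g_w$, so that its regret is zero. Fix $\pi_0$ and set $c(\sigma)=d(\pi_0,\sigma)$. For each π, the function $c-d(\pi,\cdot)$ has expectation zero under every population with mean zero.

If $\sum_\sigma\lambda_\sigma x_\sigma=0$, then for small $t$ the vector $U+t\lambda$ is a positive multiple of such a population. Hence $\sum_\sigma\lambda_\sigma(c(\sigma)-d(\pi,\sigma))=0$. By linear algebra, there is $h_\pi\in H$ with $d(\pi,\sigma)=c(\sigma)-\langle h_\pi,x_\sigma\rangle$.

Put $f(S)=\max_\pi\langle h_\pi,p_S\rangle$. If $S$ is a prefix of π, then π sorts $p_S$, and a positive multiple of $p_S$ is the mean of a population. So π attains the maximum, and $f(S)=\sum_{i\in S}h_\pi(i)$. This shows that $h_\pi=h_\pi^f$. Applying (8) to a profile whose only output is π gives $\Delta_f(S;i,j)>0$. ■

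For example, let $f(S)=u(1)+\dots+u(|S|)$ with $u$ strictly decreasing, and choose $c$ so that $d(\sigma,\sigma)=0$. Then $u=2w$ gives $d_{PS}$ when $w$ is strictly decreasing. For plurality, $u(r)=-r$ gives the premetric $\pi(\sigma^{-1}(1))-1$ of [Viappiani, 2015].

**Proposition 5.** *No premetric that characterizes a scoring rule satisfies the triangle inequality.*

**Proof:** Let σ be the identity. Choose $r$ with $\delta_r>0$, and $s=r\pm1$ in $[1,n-1]$. Let τ exchange $r$ and $r+1$, and let π exchange $s$ and $s+1$. By (7) and $d(\sigma,\sigma)=0$,
$$d(\pi,\tau)-d(\pi,\sigma)-d(\sigma,\tau)=\langle h^f_\sigma-h^f_\pi,\,x_\tau-x_\sigma\rangle=\delta_r\,\Delta_f(\{1,\dots,s-1\};s,s+1)>0 .\quad ■$$

One could still hope for a metric with ratio close to 1. The next result rules this out. Its upper bound is a standard rounding argument (compare [Fagin et al., 2016]), and our contribution is the lower bound.

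**Proposition 6.**

1. *For every $w$, the distance $\sqrt{d_{PS}}$ has ratio at most 3. It is a metric when $w$ is strictly decreasing.*
2. *Let $G$ be an integer with $2\le G\le n/2$. Suppose that all gaps are positive and $|\ln(\delta_{r+1}/\delta_r)|\le1/G$ for all $r$. If a nonzero premetric satisfies the triangle inequality and has ratio at most α, then, for an absolute constant $C'$,*
$$\alpha\ge3-C'\sqrt{\ln G/G}.$$

*In particular, the best ratio for Borda count over all metrics on $S_n$ lies between $3-O(\sqrt{\ln n/n})$ and 3.*

**Proof:** For part 1, let $d=\sqrt{d_{PS}}$ and $\pi\in g_w(\mu)$. By the rearrangement inequality, $x_\pi$ is a score vector nearest to $x_\mu$. For every π′, convexity of the norm then gives
$$d(\pi,\pi')\le2\|x_{\pi'}-x_\mu\|\le2d(\pi',\mu).$$
Thus $d(\pi,\mu)\le d(\pi,\pi')+d(\pi',\mu)\le3d(\pi',\mu)$.

For part 2, the population $U$ shows that α ≥ 1. We may therefore assume that $G$ exceeds a suitable absolute constant, and also that α ≤ 3. Averaging $d(\pi\kappa,\sigma\kappa)$ over all relabelings $\kappa\in S_n$ preserves the hypotheses. So we may assume that $d$ is invariant under relabeling.

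Call $A\subseteq[1,n-1]$ a *layer* if its elements all have the same parity. Let $s_A$ be the product of the disjoint transpositions $(r,r+1)$ for $r\in A$. By invariance,
$$N(A)=d(\sigma,s_A\sigma)=d(s_A\sigma,\sigma)$$
does not depend on σ. Put $c_r=N(\{r\})$. For an interval $W$, let $M(W)$ be the maximum of $N(A)$ over layers $A\subseteq W$. The triangle inequality gives $M(W)\le\sum_{r\in W}c_r$. It also gives $c^*:=\max_rc_r>0$, since $d$ is nonzero.

We will use unnormalized populations, consisting of weight $t_0$ on the identity ι and a further measure ν of total weight $k$. Suppose that ι sorts the total score vector, and that items $r$ and $r+1$ are tied for every $r$ in a layer $A$. Then $s_A$ is an output. The total cost of ι is $d(\iota,\nu)$. By the triangle inequality, that of $s_A$ is at least $t_0N(A)+d(\iota,\nu)-kN(A)$. Therefore
$$(t_0-k)N(A)\le(\alpha-1)\,d(\iota,\nu). \tag{9}$$

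*Step 1: an interval on which M grows slowly.* Choose $r^*$ with $c_{r^*}=c^*$. Since $G\le n/2$, one of $[r^*,r^*+G-1]$ and $[r^*-G+1,r^*]$ lies in $[1,n-1]$. Call it $J$. Starting from ι, form τ by moving item $r^*$ down $G$ places in the first case, or item $r^*+1$ up $G$ places in the second.

In both cases $x_\tau(r^*)-x_\tau(r^*+1)=-\sum_{j\in J}\delta_j$, and every other pair of items $r,r+1$ keeps its order. So (9) applies with ν = τ, $A=\{r^*\}$ and $t_0=\sum_{j\in J}\delta_j/\delta_{r^*}\ge G/e$. As $d(\iota,\tau)\le\sum_{j\in J}c_j$ and α ≤ 3, we get
$$\sum_{j\in J}c_j\ge\frac{G/e-1}{2}\,c^*\ge\frac{Gc^*}6 .$$
The indices within distance $G/50$ of an end of $J$ contribute at most $Gc^*/12$. Hence some other $r_0\in J$ has $c_{r_0}\ge c^*/12$.

Set
$$L=\lfloor\sqrt{G/\ln G}\rfloor,\qquad j_0=\lfloor G/(50L)\rfloor,\qquad W_j=[r_0-jL,\,r_0+jL].$$
For $0\le j\le j_0$ these intervals lie in $J$. We have $M(W_0)\ge c^*/12$ and $M(W_{j_0})\le Gc^*$. So two consecutive intervals $W=W_j$ and $W^+=W_{j+1}$ satisfy
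$$\frac{M(W)}{M(W^+)}\ge(12G)^{-1/j_0}=1-O\big(\sqrt{\ln G/G}\big). \tag{10}$$

*Step 2: a population that ties a whole layer.* Choose a layer $A\subseteq W$ with $N(A)=M(W)$. Let $E\supseteq A$ consist of all indices of $W$ with the same parity as $A$.

Form a new ranking τ from ι by $L$ rounds of the classical odd-even transposition network. Each round applies $s_{A'}$, where $A'$ consists of all indices of $W^+$ of one parity. The parities alternate, starting with that of $E$. Thus
$$d(\iota,\tau)\le L\,M(W^+).$$

Put $t=(2L-1)e^{L/G}$. Every item moves at most $L$ places, so for every $r$,
$$x_\tau(r)-x_\tau(r+1)\ge-\sum_{\substack{1\le j<n\\|j-r|<L}}\delta_j\ge-t\delta_r. \tag{11}$$
For $r\in E$, item $r$ moves down in every round and item $r+1$ moves up in every round. They end in positions $r+L$ and $r+1-L$, so the first inequality in (11) is an equality. For these $r$ we can write
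$$x_\tau(r)-x_\tau(r+1)=-t_r\delta_r,\qquad(2L-1)e^{-L/G}\le t_r\le t .$$

Choose a random layer $R\subseteq E$ by including each $r$ independently with probability $(t-t_r)/2$. This is a valid probability, being at most $(2L-1)\sinh(L/G)\le4/\ln G\le1$.

Take weight $t-1$ on ι. Let ν consist of weight 1 on τ and weight 1 distributed as $s_R$. For $r\in E$, the total score of item $r$ minus that of item $r+1$ is
$$\big[(t-1)+(1-t+t_r)-t_r\big]\delta_r=0 .$$
For $r\notin E$, every $s_R$ contributes at least $\delta_r$ to this difference, so the difference is non-negative by (11).

Hence (9) applies with $t_0=t-1$ and $k=2$. Since $d(\iota,\nu)\le(L+1)M(W^+)$ and $t\ge2L-1$, it gives
$$\alpha-1\ge\frac{2L-4}{L+1}\cdot\frac{M(W)}{M(W^+)} .$$
By (10), the right-hand side is at least $2-O(\sqrt{\ln G/G})$. For Borda count, take $G=\lfloor n/2\rfloor$. ■

Part 2 needs some condition on the weights. For top-k with weights 1 and 0, $d_{PS}$ is the size of the symmetric difference of the two top-k sets, which is a pseudometric of ratio 1.

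Table 1 collects the results.

**Table 1: Distances available for a scoring rule.**

| Weights | Requirement | Outcome |
|---|---|---|
| Any | symmetric, regret at most ε | within $C\rho^2\varepsilon$ of $a\,d_{PS}+b$ |
| Strictly decreasing | symmetric, characterizing | exactly $a\,d_{PS}+b$ with $a>0$ |
| With a repetition | symmetric, characterizing | none |
| Any | characterizing | exactly the family (7) |
| Any | characterizing premetric, triangle inequality | none |
| Borda, or slowly varying gaps | metric | best ratio tends to 3 |

## 5 Incomplete Rankings

A partial ranking σ orders a subset of the items. Let $x_\sigma$ be the average score vector of its completions. The *expected scoring rule* sorts the mean of these vectors, and $d_{E(PS)}(\pi,\sigma)$ is the average of $d_{PS}(\pi,\hat\sigma)$ over the completions $\hat\sigma$ of σ.

This pairing is due to Kamishima and Akaho [2009] for Borda count and to Viappiani [2015] for other weights. We show that it too is forced. Let Ω be a set of partial rankings that contains $S_n$ and is closed under relabeling.

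**Proposition 7.** *A function $d:S_n\times\Omega\to\mathbb R$ characterizes the expected scoring rule if and only if it has the form (7) with $f$ strictly submodular. If such a $d$ is symmetric on $S_n\times S_n$, then*
$$d(\pi,\sigma)=a\,d_{E(PS)}(\pi,\sigma)+b(\sigma)$$
*for some $a>0$ and some function $b$.*

**Proof:** The proofs of Observation 2 and Proposition 4 use only two properties of the input vectors. Their means cover a neighborhood of zero in $H$, and the uniform population has mean zero. The first holds here because Ω contains $S_n$, and the second because Ω is closed under relabeling. This proves the first statement.

By (7), $d(\pi,\sigma)$ differs from the average of $d(\pi,\hat\sigma)$ over completions by a function of σ alone. The second statement now follows from Proposition 3. ■

## 6 Application to Clustering

Suppose that the update step uses $g_w$. Regret at most ε means exactly that this step never raises the cost of a clustering by more than ε.

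If $d$ is symmetric and has this property, then by Proposition 2 the cost of every clustering is within $C\rho^2\varepsilon$ of one fixed non-decreasing affine function of its positional Spearman cost. An optimal clustering for $d_{PS}$ is therefore within $2C\rho^2\varepsilon$ of optimal for $d$, for any number of clusters. For Borda count, this loss is O(ε) regardless of the number of items.

If the application requires a metric, and $w$ is strictly decreasing, one can use $\sqrt{d_{PS}}$. The update step then finds centroids whose cost is within a factor 3 of the best for the current partition. For the weights in part 2 of Proposition 6, no other metric improves this factor asymptotically, even with a single cluster.

## 7 Conclusion

Up to affine transformations, positional Spearman is the only symmetric distance that a scoring rule minimizes, and this uniqueness is stable under errors. Without symmetry, the characterizing distances correspond to strictly submodular functions. With the triangle inequality, Borda count loses an asymptotic factor of 3. We have not determined the best exponent of ρ in Proposition 2; it lies between 1 and 2.

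The link between Borda count and Spearman distance is classical [Marden, 1996]. Scoring rules have been represented through means and optimization by Zwicker [2008], Conitzer et al. [2009], and Lahaie and Shah [2014]. Recent representations use least squares [Fujishige and Nakada, 2026] and Fréchet means [Aubin et al., 2026]. Those representations supply an objective for a given rule, whereas our results constrain every possible objective. Distance rationalizability [Elkind et al., 2009] asks a related question about winners.

Proposition 4 is close to the description of elicitable finite properties by power diagrams [Lambert and Shoham, 2009]. It relies on the familiar connection between sorting and submodular functions [Morton et al., 2009; Iyer and Bilmes, 2013]. Proposition 3 has a continuous analogue: under regularity assumptions, losses minimized by the mean are Bregman divergences [Banerjee et al., 2005], and the symmetric ones are quadratic [Boissonnat et al., 2010]. We know of no earlier stability estimate like Proposition 2.

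Approximation guarantees for Borda count have been studied for particular metrics. Coppersmith et al. [2010] prove a factor of 5 for Kendall tau, and Fagin et al. [2016] give constant factors for Kendall tau, footrule and Spearman rho. Proposition 6 identifies the limiting factor when the metric itself may be chosen freely.
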